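# ENTROPIC OPTIMAL TRANSPORT BETWEEN STRONGLY LOG-CONCAVE DOMAINS: SAMPLE COMPLEXITY IN HIGH DIMENSION AND THE VALUE OF A DENSITY-RATIO LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Empirical entropic optimal transport (EOT) converges at the root-$n$ rate, yet it needs exponentially many observations in the dimension $d$, even for Gaussian marginals. We determine how many observations the best estimator needs. The regularization is fixed, the cost is quadratic, and each marginal is an unknown bounded perturbation of a strongly log-concave law, with mean of norm $O(\sqrt d)$. For large $d$ and additive error $\delta\le1/3$, the sample complexity is $(2+d/L)^{\Theta(L)}$, where $L=\log(d/\delta)$. This is $d^{\Theta(\log d)}$ at fixed accuracy. The minimax risk is $n^{-\Theta(1/\log d)}$ for $e^{C\log^2d}\le n\le e^{\sqrt d}$. The upper bound also holds for the entropic map. We then impose a $p$-dimensional density ratio model with a Lipschitz, nondegenerate basis and a bounded tilt. The total sample requirement keeps the same form, but the target requirement at fixed accuracy falls from $d^{\Theta(\log d)}$ to $O(pd)$. The proofs rest on a covering theorem for Schrödinger bridges. Our estimators search a large finite family and are not computationally efficient.

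## 1 INTRODUCTION

Learned representations have many coordinates, and one of the domains being compared often supplies few observations. Root-$n$ theory gives little guidance here. Between two standard Gaussian samples, empirical EOT is wrong by order $d$ until the sample size is exponential in $d$ (Section 5.2).

Ma et al. (2026) ask what is lost when two related domains are estimated separately. In fixed dimension, they answer with an exact variance reduction under a density ratio model (DRM). In their experiments on natural shifts, however, the improvement comes mainly from bias. In high dimension a more basic question comes first. How many observations does EOT require, and how many of them must come from the target?

We answer this for bounded perturbations of strongly log-concave laws. The class is nonparametric and full-dimensional, and it includes discontinuous and multimodal densities. Let $n^\star$ be the number of observations per group needed for additive error $\delta\le1/3$. At fixed regularization and for large $d$,

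$$\boxed{\log n^\star\asymp L\log\Big(2+\frac dL\Big),\qquad L=\log\frac d\delta .}\tag{1}$$

The error is not normalized by dimension, although the EOT value can be of order $d$. At fixed $\delta$, the requirements are as follows.

| Procedure | Total observations | Target observations |
|---|---|---|
| Empirical plug-in | $e^{\Omega(d)}$ | – |
| Best estimator, no link | $d^{\Theta(\log d)}$ | $d^{\Theta(\log d)}$ |
| Best estimator, DRM of Assumption 2 | $d^{\Theta(\log d)}$ | $O(pd)$ |

We make four contributions. (1) We bound the metric entropy of Schrödinger bridges at their midpoint. (2) We use this bound to estimate the EOT value and map with the sample size in (1). (3) We prove the matching lower bound for the value, which persists when the two marginals are known to be equal. (4) We show that, given enough source data, a DRM reduces the target requirement by a superpolynomial factor.

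## 2 RELATED WORK

**Statistical theory of regularized transport.** Genevay et al. (2019) and Mena & Niles-Weed (2019) obtain root-$n$ bounds whose constants grow at least exponentially with dimension. The bounds of Rigollet & Stromme (2025) are dimension-free for bounded costs, but exponential in the ratio of cost to regularization. That ratio is of order $d$ here. Stromme (2024) exploits low intrinsic dimension, and Werenski et al. (2023) study entropic maps to strongly log-concave targets. Minimax lower bounds for EOT appear in a recent preprint (arXiv:2612.36049). For unregularized costs, see Manole & Niles-Weed (2024) and Kato & Wang (2026). We know of no earlier EOT bound that is subexponential in $d$ on our class.

**Learning under log-concavity.** Bizeul & Klartag (2025) and Bizeul (2026) approximate and learn Lipschitz functions with low-degree polynomials. Related approximations under Gaussian smoothing are used in distribution and score learning (Gatmiry et al., 2024; arXiv:2612.27425). Our potentials are defined implicitly by two unknown marginals, and the laws along the bridge need not be log-concave. We therefore approximate only to constant relative accuracy and iterate. This use of smoothing and compactness follows the construction of exponential attractors (Efendiev et al., 2000).

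We also borrow several tools:

- Lipschitz transport maps (Caffarelli, 2000; Kim & Milman, 2012) and their use in transferring spectral bounds (Milman, 2018);
- covariance bounds for entropic potentials (Chewi & Pooladian, 2023);
- the proximal sampler (Lee et al., 2021; Chen et al., 2022);
- score matching (Hyvärinen, 2005);
- stability arguments for entropic plans (Eckstein & Nutz, 2022; Chiarini et al., 2024).

**Density ratios and information sharing.** DRM inference leaves the baseline nonparametric (Qin, 1998). Ma et al. (2026) derive and attain the DRM efficiency bound for EOT in fixed dimension, and the arXiv version also treats a vanishing target fraction. Our results concern the sample sizes before those limits apply.

## 3 STRUCTURED EOT ESTIMATION IN HIGH DIMENSION

### 3.1 MODEL AND TRANSPORT TARGET

We observe $n_0$ draws from $F_0$ and $n_1$ draws from $F_1$, all independent, with empirical measures $P_{0n},P_{1n}$. The target is

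$$\Psi_\varepsilon(F_0,F_1)=\min_{\pi\in\Pi(F_0,F_1)}\Big\{\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|F_0\otimes F_1)\Big\}.$$

The entropic map is $T_\varepsilon(x)=E_\pi[Y\mid X=x]$ for the optimal $\pi$.

Let $\mathcal S(\kappa)$ consist of the laws on $\mathbb R^d$ with density proportional to $e^{-V-g}$, where $V-|x|^2/(2\kappa)$ is convex with values in $(-\infty,\infty]$, and $g$ is measurable with $|g|\le\kappa$. Let $\mathcal F(\kappa)$ consist of the members whose mean has norm at most $\kappa\sqrt d$.

Throughout, $d\ge2$, while $\varepsilon>0$ and $\kappa\ge2$ are fixed. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\varepsilon,\kappa)$.

**Assumption 1 (No link).** *$F_0,F_1\in\mathcal F(\kappa)$.*

**Assumption 2 (DRM).** *$F_0\in\mathcal F(\kappa)$ and $F_1=F^{\theta_0}$, where $dF^\theta\propto e^{\theta^\top q}dF_0$ and $|\theta_0|\le\kappa$. The known basis $q:\mathbb R^d\to\mathbb R^p$ is 1-Lipschitz, $p\le d$, and $\mathrm{Cov}_{F_0}(q)\succeq I/\kappa$.*

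For $M\ge1$, put
$$N_d(M)=(2+d/M)^M.$$
This function is increasing, is at least $\max(d,2^M)$, and satisfies $N_d(CM)\le N_d(M)^C$ for $C\ge1$.

We write $W$ for the 2-Wasserstein distance and $\gamma_t$ for the $N(0,tI)$ density. The $L^2(\sigma)$ norm is $\|\cdot\|_\sigma$, with the Hilbert–Schmidt norm used for matrices. The relative Fisher information is $I(\sigma\|\rho)=\|\nabla\log(d\sigma/d\rho)\|_\sigma^2$.

### 3.2 BRIDGES

Dividing the data by $\sqrt\varepsilon$ reduces estimation to $\varepsilon=1$, with a different $\kappa$. We use this normalization in the rest of Section 3, in Section 4, and in Appendices A–C.

For $\mu,\nu\in\mathcal F(\kappa)$, the optimal plan has the form $\pi=\gamma_1(x-y)\,a(dx)\,b(dy)$, where

$$a=e^u\mu,\quad b=e^v\nu,\quad u=-\log(b*\gamma_1),\quad v=-\log(a*\gamma_1),\tag{2}$$

and $u,v$ are finite everywhere (Mena & Niles-Weed, 2019). Consequently,

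$$\Psi_1(\mu,\nu)=\int u\,d\mu+\int v\,d\nu-\tfrac d2\log2\pi,\qquad T_1(x)=x-\nabla u(x).\tag{3}$$

A *factor* is a positive multiple of $e^{|x|^2/2}A(dx)$ with $A\in\mathcal S(\kappa)$. A *bridge* is a pair of factors $P=(a,b)$ such that

$$(b*\gamma_1)\,a\in\mathcal F(\kappa),\qquad|\nabla\log(b*\gamma_1)(0)|\le C_0\sqrt d .$$

For a suitable constant $C_0$, the pair in (2) and its reversal $(b,a)$ are bridges (Lemma 2). We call such bridges *optimal*.

Given a bridge, draw $(Z_0,Z_1)$ from $\gamma_1(x-y)a(dx)b(dy)$ and join the endpoints by a Brownian bridge. Then $Z_t$ has density

$$\rho_t=e^{\alpha_t+\beta_t},\qquad\alpha_t=\log(a*\gamma_t),\qquad\beta_t=\log(b*\gamma_{1-t}).$$

The law of $Z_{1/2}$ given $Z_0=x$ depends only on $b$:

$$H_b(x,dz)=\frac{\gamma_{1/2}(z-x)\,(b*\gamma_{1/2})(z)}{(b*\gamma_1)(x)}\,dz .$$

### 3.3 THE ESTIMATOR

If $(a,b)$ is optimal for $(F_0,F_1)$, then $F_0H_b$ and $F_1H_a$ both equal the midpoint law $\rho_{1/2}$. The estimator looks for a candidate that nearly has this property.

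**Algorithm 1: Midpoint selection**

*Input:* the two samples, $\kappa$, and a tolerance $\eta$.

1. Take the partition in Theorem 1 below. From each cell $i$, choose a bridge $(a^i,b^i)$, optimal if possible. Let $\mathcal J$ index the optimal choices.
2. With $\rho^i$ the midpoint density, set $s_i=|\nabla\log\rho^i|^2+2\Delta\log\rho^i$.
3. Choose $j\in\mathcal J$ to minimize
$$\widehat R_j=\max_iP_{0n}H_{b^j}(s_j-s_i)+\max_iP_{1n}H_{a^j}(s_j-s_i).$$
4. With $\widehat u,\widehat v$ the potentials (2) of this candidate, return
$$\widehat\Psi=P_{0n}\widehat u+P_{1n}\widehat v-\tfrac d2\log2\pi,\qquad\widehat T(x)=x-\nabla\widehat u(x).$$

The data enter only through one-sample averages. No source observation needs to lie near a target observation.

## 4 COVERING GEOMETRY

**Theorem 1 (Covering theorem for bridges).** *For $0<\eta\le1/3$, the set of all bridges has a partition into at most $\exp\{N_d(\log(d/\eta))^C\}$ cells such that any two bridges $P,P'$ in one cell satisfy*

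$$\|\nabla\alpha_{1/2}-\nabla\alpha'_{1/2}\|_{\rho_{1/2}}+\|\nabla\beta_{1/2}-\nabla\beta'_{1/2}\|_{\rho_{1/2}}\le\eta.\tag{4}$$

*Proof sketch.* Suppose the fields $\nabla\alpha,\nabla\beta$ are known to accuracy $r$ at the ends of a time window. Moving inward by $1/M$ bounds the derivative of the error by $Cr\sqrt M$. Hermite polynomials of degree $O(M)$ then capture most of the error, so specifying their coefficients halves $r$. The norm itself depends on the unknown bridge, and we locate its underlying measure with a bounded number of proximal sampler steps. About $\log(d/\eta)$ halvings are needed. They fit into a fixed window when $M\asymp\log(d/\eta)$. Appendices A and B give the proof. □

## 5 SAMPLE COMPLEXITY AND THE VALUE OF STRUCTURE

In this section $0<\delta\le1/3$ and $L=\log(d/\delta)$.

### 5.1 ATTAINABLE ACCURACY

**Theorem 2 (Upper bound).** *Under Assumption 1, suppose $\min(n_0,n_1)\ge N_d(L)^C$. Then Algorithm 1 with $\eta=c\delta$ satisfies, with probability at least $1-\delta$,*

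$$|\widehat\Psi-\Psi_\varepsilon(F_0,F_1)|\le\delta,\qquad\|\widehat T-T_\varepsilon\|_{F_0}\le\delta .$$

The proof is in Appendix C. After sample splitting, the same sample size suffices for the Sinkhorn divergence, which is a linear combination of three EOT values.

### 5.2 A MATCHING LOWER BOUND

**Theorem 3 (Lower bound).** *Let $d\ge C$, and let $\mathcal G$ consist of the laws $e^{-V}\in\mathcal F(2)$ with $I/2\preceq\nabla^2V\preceq3I/2$. Suppose an estimator of $\Psi_\varepsilon$ has error at most $\delta$ with probability at least $2/3$.*

*(a) If this holds for $F_0=N(0,I)$ and every $F_1\in\mathcal G$, then $n_1\ge N_d(L)^c$, whatever the value of $n_0$.*

*(b) If this holds whenever $F_0=F_1\in\mathcal G$, then $n_0+n_1\ge N_d(L)^c$.*

Theorems 2 and 3 prove (1). The pairs in (b) satisfy Assumption 2 with $\theta_0=0$ and $q(x)=(x_1,\dots,x_p)$.

**Corollary 1 (Minimax rate).** *Let $d\ge C$, $n_0=n_1=n$, and $e^{C\log^2d}\le n\le e^{\sqrt d}$. Under Assumption 1, or under Assumption 2 with $q(x)=(x_1,\dots,x_p)$,*

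$$n^{-C/\log d}\le\inf_{\widehat\Psi}\sup_{F_0,F_1}E|\widehat\Psi-\Psi_\varepsilon|\le n^{-c/\log d}.$$

Appendix D proves both statements. Thus $\log d$ acts as the effective dimension. For large $d$, no estimator is uniformly root-$n$ accurate in this range, even under an exact DRM.

Plug-in estimators are much slower. For $F_0=F_1=N(0,I)$, the value is $\psi d$ with $0<\psi<1$ depending only on $\varepsilon$, because the independent coupling has cost $d$ and is not optimal. Empirical EOT is at least $\min_{i,j}|X_i-Y_j|^2/2$. By a chi-square tail bound, this exceeds $(1+\psi)d/2$ with high probability when $n_0+n_1\le e^{cd}$. Pooling with the true tilt $\theta_0=0$ errs in the other direction: the diagonal coupling bounds the estimate by $\varepsilon\log(n_0+n_1)$.

### 5.3 WHAT A DENSITY-RATIO LINK SAVES

Let $\theta^\circ$ be the maximum likelihood estimator over $|\theta|\le\kappa$ computed from the target sample by an oracle that knows $F_0$. Put $\Psi^\circ=\Psi_\varepsilon(F_0,F^{\theta^\circ})$.

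**Theorem 4 (Oracle accuracy under the DRM).** *Under Assumption 2, suppose $n_0\ge N_d(L)^C$. For every $n_1\ge1$, there is an estimator with $|\widehat\Psi^{\mathrm{DRM}}-\Psi^\circ|\le\delta$ with probability at least $1-\delta$. Moreover,*

$$E|\Psi^\circ-\Psi_\varepsilon(F_0,F_1)|\le C\sqrt{pd/n_1}.$$

*In particular, $n_1\ge Cpd/\delta^2$ suffices for error $\delta$ with probability $2/3$.*

The estimator fits the tilt, converts source observations into approximate target observations by rejection sampling, and runs Algorithm 1 (Appendix E). By Theorem 3(a), no amount of source data permits a polynomial target sample without the link.

## 6 DISCUSSION AND LIMITATIONS

On our class, the exponential sample requirement of empirical EOT comes from the estimator. The functional itself has quasi-polynomial complexity at fixed accuracy, and a valid DRM moves almost all of that requirement to the source domain.

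The bounds match up to constants in the exponent. We have not optimized these constants, and the upper bound deteriorates rapidly as $\varepsilon\to0$ or $\kappa\to\infty$. Algorithm 1 is an existence result, and we do not know whether its sample size can be attained in comparable time. The lower bounds concern the value, not the map. We do not claim that $pd/\delta^2$ is the optimal target sample size. Theorem 4 requires exact specification. We report no experiments.

## APPENDIX A: REGULARITY TOOLS

**Standard inequalities.** We use the following facts (Bakry et al., 2014). A log-Sobolev inequality (LSI) for $\rho$, with bounded constant, gives

$$W(\sigma,\rho)^2\lesssim\mathrm{KL}(\sigma\|\rho)\lesssim I(\sigma\|\rho).\tag{5}$$

It also gives a Poincaré inequality and sub-Gaussian concentration of Lipschitz functions. It is preserved, with dimension-free constants, by products, Lipschitz maps, and bounded changes of log-density. If $\rho$ is $s$-strongly log-concave, then $W(\sigma,\rho)\le s^{-1}I(\sigma\|\rho)^{1/2}$ and $\mathrm{Cov}(\rho)\preceq I/s$. If $-\nabla^2\log\rho\preceq sI$, then $\mathrm{Cov}(\rho)\succeq I/s$ by the Cramér–Rao inequality.

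If $\Phi$ is $\Lambda$-Lipschitz and $\|\nabla^2f\|_{\mathrm{op}}\le\Lambda$, an optimal coupling gives, with $W=W(\sigma,\sigma')$,

$$\|\Phi\|_{\sigma'}\le\|\Phi\|_\sigma+\Lambda W,\qquad\Big|\int f\,d(\sigma'-\sigma)\Big|\le\|\nabla f\|_\sigma W+\tfrac\Lambda2W^2.\tag{6}$$

If both covariances are at most $s^2I$, then

$$\|\mathrm{Cov}(\sigma)-\mathrm{Cov}(\sigma')\|_{\mathrm{HS}}\le2s\,W(\sigma,\sigma').\tag{7}$$

To see this, center an optimal coupling $(X,X')$ and put $D=X-X'$. The difference equals $E[DX^\top]+E[X'D^\top]$. Each term is bounded using $|E[D_iX]|^2\le s^2ED_i^2$, or its analogue for $X'$.

**Tame measures.** Call $\sigma$ *tame* if $C^{-1}\sigma'\le\sigma\le C\sigma'$, where $\sigma'$ is the image of a standard Gaussian in dimension at most $Cd$ under a $C$-Lipschitz map. Tame measures satisfy an LSI. Caffarelli's theorem states that a $\kappa^{-1}$-strongly log-concave law is a $\sqrt\kappa$-Lipschitz image of $N(0,I)$. Hence every member of $\mathcal S(\kappa)$ is tame.

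For $0<h\le1$ and a function $f$, define

$$f^h=\log(\gamma_h*e^f),\qquad K^{f,h}_x(dz)=\gamma_h(z-x)\,e^{f(z)-f^h(x)}dz .$$

**Lemma 1 (Gaussian kernels).** *Let $f,\tilde f$ be smooth, with Hessians of operator norm at most $1/(2h)$. Put $e(x)=\|\nabla f-\nabla\tilde f\|_{K_x^{f,h}}$. Then:*

*(i) $W(K_x^{f,h},K_{x'}^{\tilde f,h})\le2|x-x'|+2h\,e(x)$.*

*(ii) $|\nabla f^h-\nabla\tilde f^h|\le2e$ and $\|\nabla^2f^h-\nabla^2\tilde f^h\|_{\mathrm{HS}}\le6h^{-1/2}e$ pointwise.*

*(iii) If $\sigma$ is tame, so is $\sigma K^{f,h}$, with a larger constant.*

*Proof.* Both kernels are $(2h)^{-1}$-strongly log-concave, and their scores differ by $\nabla f-\nabla\tilde f+(x-x')/h$. This proves (i). Next,

$$\nabla f^h(x)=\frac{\mathrm{mean}(K_x^{f,h})-x}{h},\qquad\nabla^2f^h(x)=\frac{\mathrm{Cov}(K_x^{f,h})-hI}{h^2}.$$

Part (ii) follows from (i) and (7).

For (iii), put $f_t=f^{h-t}$, with $f_h=f$. The Hessian formula and the two covariance bounds give $\|\nabla^2f_t\|_{\mathrm{op}}\le1/h$. Also, $\partial_tf_t=-(\Delta f_t+|\nabla f_t|^2)/2$. For $0\le s\le\sqrt h$, consider the probability densities

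$$g\mapsto\gamma_1(g)\exp\{f_{s^2}(x+sg)-f_0(x)\}.$$

Differentiation shows that they solve the continuity equation with velocity $\nabla f_{s^2}(x+sg)$. Let $g_s$ be the flow of this Lipschitz field, started at $g_0\sim N(0,I)$. Then $x+\sqrt h\,g_{\sqrt h}$ has law $K_x^{f,h}$. By Grönwall's inequality, it is a Lipschitz function of $(x,g_0)$, with an absolute constant. Finally, Markov kernels preserve inequalities between measures. □

We only apply (iii) a bounded number of times in succession.

**Lemma 2 (Bridges).** *There are constants $\Lambda\ge1$ and $C_0$ with the following properties.*

*(i) For a factor $a$ and $1/4\le t\le1$, the law proportional to $\gamma_t(z-x)a(dx)$ belongs to $\mathcal S(\kappa)$ and is $C$-Lipschitz in $z$ with respect to $W$. The Hessian of $\log(a*\gamma_t)$ has operator norm at most $\Lambda$ and is $\Lambda$-Lipschitz in Hilbert–Schmidt norm. Each $H_a(y,\cdot)$ satisfies an LSI.*

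*(ii) The pair in (2) and its reversal are bridges. If $(a,b)$ is a bridge and $\mu\in\mathcal F(\kappa)$, then $(\mu/(b*\gamma_1),b)$ is a bridge with midpoint law $\mu H_b$.*

*(iii) For every bridge and $1/4\le t\le3/4$, the law $\rho_t$ is tame, $E|Z_t|^2\lesssim d$, and $|\nabla\alpha_t(z)|+|\nabla\beta_t(z)|\lesssim\sqrt d+|z|$.*

*Proof.* The class $\mathcal S(\kappa)$ is closed under multiplication by a positive log-concave function and renormalization.

(i) The stated law is proportional to $e^{z^\top x/t-(1/t-1)|x|^2/2}A(dx)$, so it lies in $\mathcal S(\kappa)$. Two such laws have relative Fisher information $|z-z'|^2/t^2$, and (5) gives the Lipschitz bound. The Hessian equals $t^{-2}\mathrm{Cov}-t^{-1}I$. The Poincaré inequality and (7) give its two bounds. Finally, $H_a(y,\cdot)$ is the law of $(y+X+G)/2$, where $X$ has the stated law at $(t,z)=(1,y)$ and $G$ is an independent standard Gaussian.

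(ii) The function $e^{-|x|^2/2}/(b*\gamma_1)(x)$ is the reciprocal of a Laplace transform, and is therefore log-concave. Thus $\mu/(b*\gamma_1)$ is a factor. This proves the second assertion and shows that both measures in (2) are factors. For that pair, $\int\nabla\beta_0\,d\mu$ is the difference of the two means. Since $\nabla\beta_0$ is $\Lambda$-Lipschitz and $\int|x|^2d\mu\lesssim d$, we get $|\nabla\beta_0(0)|\le C_0\sqrt d$. The reversal is symmetric.

(iii) The transition kernel from time $t$ to $t+h$ is $K^{\beta_{t+h},h}$. Starting from the tame law of $Z_0$, a bounded number of steps of length at most $1/(2\Lambda)$ reaches $\rho_t$. Lemma 1(iii) gives tameness.

Given $Z_0=x$, the variable $Z_1$ has mean $x+\nabla\beta_0(x)$ and bounded covariance. Hence $E|Z_s|^2\lesssim d$ for all $s\in[0,1]$. Since $\nabla\alpha_t(z)=E[Z_0-z\mid Z_t=z]/t$, we have $\|\nabla\alpha_t\|_{\rho_t}\lesssim\sqrt d$. The Lipschitz property gives the pointwise bound. The argument for $\beta_t$ is the same. □

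**Lemma 3 (Sobolev balls).** *Let $\sigma$ be tame, $M\ge1$, and $\zeta\in(0,1)$. The smooth Lipschitz maps $f:\mathbb R^d\to\mathbb R^{2d}$ with $\|f\|_\sigma\le1$ and $\|\nabla f\|_\sigma\le\sqrt M$ can be partitioned into at most $\exp\{N_d(M)^{C_\zeta}\}$ sets of $L^2(\sigma)$ diameter at most $\zeta$.*

*Proof.* Let $T:\mathbb R^m\to\mathbb R^d$ be the map in the definition of tameness. Then $f\circ T$ has Gaussian norm at most $C$ and Dirichlet energy at most $CM$. Its Hermite expansion beyond degree $k$ therefore has squared norm at most $CM/k$. Take $k=\lceil C'M/\zeta^2\rceil$ with $C'$ large. The truncated expansions lie in a ball of radius $C$ in a Euclidean space of dimension

$$2d\binom{m+k}{k}\le2d\,\{e(1+m/k)\}^k\le N_d(M)^{C_\zeta}.$$

A volumetric cover of this ball completes the proof. □

## APPENDIX B: PROOF OF THE COVERING THEOREM

Fix $t\in[1/4,3/4]$. For a bridge $P$, write $\rho^P=\rho_t$ and $\Phi_P=(\nabla\alpha_t,\nabla\beta_t)$. Both $\Phi_P-\Phi_{P'}$ and its Jacobian are $4\Lambda$-Lipschitz, and

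$$|\nabla\log\rho^P-\nabla\log\rho^{P'}|\le2|\Phi_P-\Phi_{P'}|.$$

**Lemma 4 (Diameter reduction).** *Let $M\ge1$ and $r>0$. Suppose all $P,P'$ in a family $\mathcal C$ of bridges satisfy*

$$\|\Phi_P-\Phi_{P'}\|_{\rho^P}\le r,\qquad\|\nabla\Phi_P-\nabla\Phi_{P'}\|_{\rho^P}\le r\sqrt M.$$

*Then $\mathcal C$ has a partition into at most $\exp\{N_d(M)^C\}$ subfamilies, within each of which $\|\Phi_P-\Phi_{P'}\|_{\rho^P}\le r/8$.*

*Proof.* **Step 1: approach every $\rho^P$ from one starting law.** Set $h=1/(64\Lambda)$. The proximal sampler for $\rho^P$ is

$$\sigma S_P=(\sigma*\gamma_h)K^{\log\rho^P,h}.$$

Chen et al. (2022) prove that, if $\mathrm{KL}(\cdot\|\rho^P)\le I(\cdot\|\rho^P)/(2s)$, each step divides the KL divergence to $\rho^P$ by at least $(1+sh)^2$.

Fix $P^\circ\in\mathcal C$ and put $\sigma_j^P=\rho^{P^\circ}S_P^j$. Since $I(\rho^{P^\circ}\|\rho^P)\le4r^2$, this contraction and (5) give

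$$W(\sigma_j^P,\rho^P)\le Ce^{-cj}r,\qquad W(\sigma_j^P,\rho^{P^\circ})\le Cr.\tag{8}$$

Choose a constant $J$ so that $4\Lambda W(\sigma_J^P,\rho^P)\le r/16$ for all $P\in\mathcal C$. By Lemma 1(iii), the laws $\sigma_j^P$ with $j\le J$ are tame. Lemma 1(i), coupling, and Minkowski's inequality give

$$W(\sigma_j^P,\sigma_j^{P'})\le2W(\sigma_{j-1}^P,\sigma_{j-1}^{P'})+4h\|\Phi_P-\Phi_{P'}\|_{\sigma_j^P}.\tag{9}$$

**Step 2: one refinement.** For $\mathcal D\subset\mathcal C$, define

$$\omega(\mathcal D)=\max_{j\le J}4^{-j}\sup_{P,P'\in\mathcal D}W(\sigma_j^P,\sigma_j^{P'}).$$

By (8), $\omega(\mathcal C)\le Cr$. Put $\zeta=\{16(1+4^{J+1}\Lambda)\}^{-1}$ and choose $P^*\in\mathcal D$.

By the hypothesis, (6), and (8), the functions $\Phi_P-\Phi_{P^\circ}$ have norm at most $Cr$ and gradient norm at most $Cr\sqrt M$ in each $L^2(\sigma_j^{P^*})$. Apply Lemma 3 for $j=0,\dots,J$ and intersect the partitions. This splits $\mathcal D$ into at most $\exp\{N_d(M)^C\}$ pieces $\mathcal D'$, on each of which

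$$\|\Phi_P-\Phi_{P'}\|_{\sigma_j^{P^*}}\le\zeta r\qquad(j\le J).$$

By (6), all $P,P'\in\mathcal D'$ then satisfy

$$\|\Phi_P-\Phi_{P'}\|_{\sigma_j^P}\le\zeta r+4^{j+1}\Lambda\,\omega(\mathcal D).\tag{10}$$

Insert (10) into (9), divide by $4^j$, and use $\sigma_0^P=\sigma_0^{P'}$. We obtain

$$\omega(\mathcal D')\le\tfrac12\omega(\mathcal D')+4h\zeta r+16h\Lambda\,\omega(\mathcal D).$$

Hence $\omega(\mathcal D')\le\omega(\mathcal D)/2+\zeta r/8$.

**Step 3: iterate.** After a bounded number of refinements, every piece has $\omega\le\zeta r$. Refine once more. Then (10) gives $\|\Phi_P-\Phi_{P'}\|_{\sigma_J^P}\le r/16$. By (6) and the choice of $J$, replacing $\sigma_J^P$ with $\rho^P$ adds at most $r/16$. □

**Proof of Theorem 1.** Let $w=1/(4\Lambda)$. For $0\le s\le w$, put

$$e_s(P,P')=\|\nabla\alpha_{1/2-s}-\nabla\alpha'_{1/2-s}\|_{\rho_{1/2-s}}+\|\nabla\beta_{1/2+s}-\nabla\beta'_{1/2+s}\|_{\rho_{1/2+s}}.$$

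Lemma 2(iii) gives $e_w\le C\sqrt d$ for all pairs. Set $R=\lceil\log_2(C\sqrt d/\eta)\rceil$ and $\tau=w/R$.

Suppose $e_s\le r$ for all pairs in a cell, where $s\ge\tau$. Let $|t-1/2|\le s-\tau$. We have $\alpha_t=(\alpha_{t-h})^h$, and the backward kernel $K^{\alpha_{t-h},h}$ sends $\rho_t$ to $\rho_{t-h}$. Take $h=t-(1/2-s)$, which lies in $[\tau,1/(2\Lambda)]$. Square the bounds in Lemma 1(ii) and integrate against $\rho_t$. Doing the same for $\beta$, forward in time, gives at time $t$

$$\|\Phi_P-\Phi_{P'}\|_{\rho_t}\le2r,\qquad\|\nabla\Phi_P-\nabla\Phi_{P'}\|_{\rho_t}\le6r/\sqrt\tau.$$

Apply Lemma 4 with radius $2r$ and $M=9/\tau$ at the two times $t=1/2\pm(s-\tau)$. On each resulting subcell, $e_{s-\tau}\le r/2$.

After $R$ rounds we have $e_0\le\eta$, which is (4). The logarithm of the number of cells is at most $2R\,N_d(9R/w)^C\le N_d(\log(d/\eta))^{C'}$. □

## APPENDIX C: PROOF OF THE UPPER BOUND

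Write $\mu=F_0$ and $\nu=F_1$, with optimal plan $\pi$, factors $(a,b)$, and potentials $(u,v)$. Omitted time indices mean $t=1/2$. For a candidate $j\in\mathcal J$, mark its objects with hats and put

$$\lambda_0=\mu H_{\widehat b},\qquad\lambda_1=\nu H_{\widehat a},\qquad I_j=I(\lambda_0\|\widehat\rho)+I(\lambda_1\|\widehat\rho).$$

Set $a'=e^{\widehat u}\mu$ and $\alpha'=\log(a'*\gamma_{1/2})$. By Lemma 2(ii), $(a',\widehat b)$ is a bridge with midpoint law $\lambda_0$. Therefore

$$\ell:=\log(\lambda_0/\widehat\rho)=\alpha'-\widehat\alpha,$$

and $\ell$ has a bounded Hessian. Symmetrically, $\lambda_1$ is also the midpoint law of a bridge.

**Lemma 5 (Some candidate fits).** *If $j$ is the cell containing $(a,b)$, then $I_j\lesssim\eta^2$.*

*Proof.* The LSI for $H_{\widehat b}(x,\cdot)$ and (4) give

$$\int\mathrm{KL}\big(H_b(x,\cdot)\|H_{\widehat b}(x,\cdot)\big)\,d\mu(x)\lesssim\|\nabla\beta-\nabla\widehat\beta\|_\rho^2\le\eta^2.$$

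The left side is the KL divergence between the laws of $(Z_0,Z_{1/2})$ under $(a,b)$ and $(a',\widehat b)$. Apply the chain rule in the opposite order. Both $\mathrm{KL}(\rho\|\lambda_0)$ and the average divergence between the conditional laws of $Z_0$ given $Z_{1/2}=z$ are $O(\eta^2)$.

These conditional laws lie in $\mathcal S(\kappa)$ and have means $z+\nabla\alpha(z)/2$ and $z+\nabla\alpha'(z)/2$. By (5), $W(\rho,\lambda_0)\lesssim\eta$ and $\|\nabla\alpha-\nabla\alpha'\|_\rho\lesssim\eta$. Now (4) and (6) give $\|\nabla\ell\|_{\lambda_0}\lesssim\eta$. The bound for $\lambda_1$ is symmetric. □

**Lemma 6 (Every fitting candidate is accurate).** *If $I_j\lesssim\eta^2$, then*

$$\|\nabla\widehat u-\nabla u\|_\mu+\|\nabla\widehat v-\nabla v\|_\nu\lesssim\eta,\qquad\Big|\int(\widehat u-u)\,d\mu+\int(\widehat v-v)\,d\nu\Big|\lesssim\eta^2.$$

*Proof.* By (5), $W(\lambda_0,\lambda_1)\lesssim\eta$ and $0\le\int\ell\,d\lambda_0\lesssim\eta^2$. By (6),

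$$\|\nabla\ell\|_{\lambda_1}\lesssim\eta,\qquad\Big|\int\ell\,d\lambda_1\Big|\lesssim\eta^2.$$

Put $v'=-\log(a'*\gamma_1)$. The LSI for $H_{a'}(y,\cdot)$ yields

$$0\le\int\mathrm{KL}\big(H_{\widehat a}(y,\cdot)\|H_{a'}(y,\cdot)\big)d\nu(y)=\int(\widehat v-v')\,d\nu-\int\ell\,d\lambda_1\lesssim\|\nabla\ell\|_{\lambda_1}^2.$$

The means of these two kernels differ by $(\nabla v'-\nabla\widehat v)/2$. Using (5) once more,

$$\Big|\int(\widehat v-v')\,d\nu\Big|\lesssim\eta^2,\qquad\|\nabla\widehat v-\nabla v'\|_\nu\lesssim\eta,\qquad W(\nu H_{a'},\lambda_0)\lesssim\eta.\tag{11}$$

The measure $\pi'=e^{\widehat u(x)+v'(y)}\gamma_1(x-y)\,\mu(dx)\nu(dy)$ is a probability measure with second marginal $\nu$. Call its first marginal $\mu'$. The kernel $z\mapsto e^{-\alpha'(z)}\gamma_{1/2}(z-x)a'(dx)$ sends $\nu H_{a'}$ to $\mu'$ and $\lambda_0$ to $\mu$. It is Lipschitz in $W$ by Lemma 2(i), so $W(\mu',\mu)\lesssim\eta$.

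Since $\log(d\pi'/d\pi)=(\widehat u-u)(x)+(v'-v)(y)$, inequality (6) gives

$$\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=\int(\widehat u-u)\,d(\mu'-\mu)\lesssim\eta\|\nabla\widehat u-\nabla u\|_\mu+\eta^2.\tag{12}$$

Given $Y=y$, the laws of $X$ under $\pi$ and $\pi'$ lie in $\mathcal S(\kappa)$, with means $y-\nabla v(y)$ and $y-\nabla v'(y)$. Hence $\|\nabla v-\nabla v'\|_\nu^2\lesssim\mathrm{KL}(\pi\|\pi')$. Together with (11) and (12), this gives

$$\|\nabla\widehat v-\nabla v\|_\nu^2\lesssim\eta\|\nabla\widehat u-\nabla u\|_\mu+\eta^2.$$

Exchanging the marginals gives the same inequality with the two norms exchanged. Adding the two proves the first claim. Then (12) shows that

$$0\le\mathrm{KL}(\pi\|\pi')=\int(u-\widehat u)\,d\mu+\int(v-v')\,d\nu\lesssim\eta^2,$$

and (11) gives the second claim. □

**Proof of Theorem 2.** For the midpoint law $\lambda$ of any bridge, integration by parts gives

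$$\int(s_j-s_i)\,d\lambda=I(\lambda\|\rho^j)-I(\lambda\|\rho^i).$$

Theorem 1 gives $\min_iI(\lambda\|\rho^i)\le\eta^2$. Applying this to $\lambda_0$ and $\lambda_1$ shows that the population version of $\widehat R_j$ lies in $[I_j-2\eta^2,I_j]$.

By Lemma 2, the functions $H_{b^j}s_i$, $H_{a^j}s_i$, $u^j-u^j(0)$, and $v^j-v^j(0)$ are bounded in absolute value by $C(d+|x|^2)$. Under $\mu$ or $\nu$, they have subexponential norm at most $Cd$. Let $Q$ be the number of cells. By Bernstein's inequality and a union bound, all their sample averages are within $\eta^2$ of their means, with probability at least $1-\delta$, provided

$$\min(n_0,n_1)\ge Cd^2\eta^{-4}\log(Q/\delta).$$

For $\eta=c\delta$, the right side is at most $N_d(L)^C$.

On this event, Lemma 5 shows that the selected candidate has $I_j\lesssim\eta^2$. Lemma 6 and (3) give value error $O(\eta^2)$ and map error $O(\eta)$. Undoing the scaling multiplies these errors by $\varepsilon$ and $\sqrt\varepsilon$. Taking $c$ small completes the proof. □

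## APPENDIX D: PROOF OF THE LOWER BOUNDS

**The perturbations.** Let $\Gamma$ be the standard Gaussian law on $\mathbb R^m$, with $m\ge2$. Norms and inner products here are those of $L^2(\Gamma)$.

The optimal entropic plan from $\Gamma$ to itself is Gaussian with correlation $r\in(0,1)$, where $r/(1-r^2)=1/\varepsilon$. Its density with respect to $\Gamma\otimes\Gamma$ is

$$U(x,y)=\exp\{(w(x)+w(y)-|x-y|^2/2)/\varepsilon\}$$

for an even quadratic $w$. The associated operator $U$ is the Ornstein–Uhlenbeck operator, which multiplies the $k$th Hermite chaos by $r^k$.

Fix an odd $k$. The $k$th chaos has dimension

$$D=\binom{m+k-1}{k}\ge\Big(1+\frac{m-1}k\Big)^k.$$

For $G$ in its unit sphere, let $\overline G$ be $G$ clipped to $[-1,1]$, and define

$$\xi_G=U\overline G,\qquad\nu_G=(1+\tau\xi_G)\Gamma.$$

The function $\xi_G$ is odd and bounded by one. Differentiating the Gaussian kernel bounds its gradient and the operator norm of its Hessian by constants. Thus, for $0<\tau\le\tau_0$ with $\tau_0\le1/2$ a small constant, the Hessian of $-\log\nu_G$ lies between $I/2$ and $3I/2$. Its mean has norm at most one. Whenever $Bm\le d$, the law $F_G=\nu_G^{\otimes B}\otimes N(0,I_{d-Bm})$ therefore belongs to $\mathcal G$.

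Hypercontractivity gives $\int G^4d\Gamma\le9^k$. By the Paley–Zygmund inequality,

$$\|U\xi_G\|\ge\langle U^2\overline G,G\rangle=r^{2k}\langle\overline G,G\rangle\ge\tfrac14r^{2k}\,\Gamma(|G|\ge\tfrac12)\ge e^{-Ck}.\tag{13}$$

**Separation of the values.** Drop the subscript $G$. Since $\xi$ is odd, $\int w\,d\nu=\int w\,d\Gamma$. For $\nu_0,\nu_1\in\{\Gamma,\nu\}$, it follows that

$$\Psi_\varepsilon(\nu_0,\nu_1)-\Psi_\varepsilon(\Gamma,\Gamma)=\varepsilon\min_{\pi\in\Pi(\nu_0,\nu_1)}\int\log\frac{d\pi}{U\,d(\nu_0\otimes\nu_1)}\,d\pi.$$

For the pair $(\Gamma,\nu)$, the reference measure is a probability measure with first marginal $(1+\tau U\xi)\Gamma$. By data processing, the minimum is at least

$$-\int\log(1+\tau U\xi)\,d\Gamma\ge\tau^2\|U\xi\|^2/4.$$

For the pair $(\nu,\nu)$, we use positive definiteness, as in Feydy et al. (2019). The optimal plan is $e^{f(x)+f(y)}U(x,y)\,\nu(dx)\nu(dy)$ for some $f$, and the minimum is $2\int f\,d\nu$. The function $g=e^f(1+\tau\xi)$ satisfies $\langle g,Ug\rangle=1$. Put $\chi=1+t\xi$ with $t=\tau/5$. Jensen's inequality and Cauchy–Schwarz for the form $\langle\cdot,U\cdot\rangle$ give

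$$\int(f+\log U\chi)\,d\nu\le\log\langle g,U\chi\rangle\le\tfrac12\log\langle\chi,U\chi\rangle\le\tfrac12t^2\langle\xi,U\xi\rangle.$$

Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $\|U\xi\|^2\le\langle\xi,U\xi\rangle$, we also have

$$\int\log U\chi\,d\nu\ge(\tau t-2t^2)\langle\xi,U\xi\rangle.$$

The minimum is therefore at most $-\tau^2\|U\xi\|^2/5$.

EOT is additive over product blocks, since a product of optimal plans solves the product Schrödinger system. By (13), in both (a) and (b), replacing $N(0,I)$ with any $F_G$ changes the value by at least

$$B\tau^2e^{-C_1k}.\tag{14}$$

**Indistinguishability.** Let $n=n_1$ in (a) and $n=n_0+n_1$ in (b). Draw $G,G'$ independently and uniformly from the unit sphere. The chi-square divergence between $E_GF_G^{\otimes n}$ and $N(0,I)^{\otimes n}$ satisfies

$$1+\chi^2=E\big(1+\tau^2\langle\xi_G,\xi_{G'}\rangle\big)^{nB}\le E\exp\{nB\tau^2\langle\xi_G,\xi_{G'}\rangle\}\le\exp\{(nB\tau^2)^2/D\}.$$

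The last step is concentration on the sphere: for fixed $G'$, the inner product is an odd, 1-Lipschitz function of $G$. If

$$n\le\sqrt D/(2B\tau^2),\tag{15}$$

the total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. When (14) exceeds $2\delta$, an estimator as in Theorem 3 yields a test with both errors at most $1/3$. This is impossible under (15).

**Choice of parameters.** Take $d$ sufficiently large.

If $\delta\ge1/d$, let $m=B=\lfloor\sqrt d\rfloor$ and $\tau=\tau_0$. Let $k$ be the largest odd integer with $e^{-C_1k}\ge d^{-1/4}$. Then (14) exceeds one. The logarithm of the bound in (15) is at least $c\log^2d\asymp\log N_d(L)$.

If $\delta<1/d$, let $m=d$, $B=1$, and $\tau=\delta^{1/4}$. Let $k$ be the largest odd integer with $e^{-C_1k}\ge\delta^{1/4}$, so that $k\asymp L$. Then (14) is at least $\delta^{3/4}>2\delta$. The bound in (15) is $\frac12\sqrt{D/\delta}$, and

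$$\log(D/\delta)\ge k\log\Big(1+\frac{d-1}k\Big)+\frac L2\ge c\log N_d(L).$$

This proves Theorem 3. □

**Proof of Corollary 1.** Assumption 2 implies Assumption 1 with a larger $\kappa$ (Appendix E). The independent coupling gives $0\le\Psi_\varepsilon\le Cd$, so clip the estimator to this interval. Since $N_d(L)\le(2+d)^L$, Theorem 2 applies with $\delta=d\,n^{-c/\log d}$. The risk is then at most $Cd\delta$, which is at most $n^{-c/(2\log d)}$ when $\log n\ge C\log^2d$.

For the lower bound, take $\delta=n^{-C'/\log d}$. For large $d$ we have $L\le\sqrt d$, so $N_d(L)\ge d^{L/2}\ge n^{C'/2}$. With $C'$ large, Theorem 3(b) gives risk at least $\delta/3$. □

## APPENDIX E: PROOF OF THE DRM THEOREM

**The tilted laws stay in the class.** For $|\theta|\le\kappa$, the function $f=\theta^\top q$ is $\kappa$-Lipschitz. Define

$$\tilde f(x)=\inf_y\{f(y)+|x-y|^2/(4\kappa)\}.$$

Then $f-\kappa^3\le\tilde f\le f$, and $\tilde f-|x|^2/(4\kappa)$ is concave. Absorbing $\tilde f$ into $V$ and the remainder into $g$ shows that $F^\theta\in\mathcal S(2\kappa+\kappa^3)$. By (5), $W(F^\theta,F^{\theta'})\lesssim|\theta-\theta'|$. In particular, every $F^\theta$ belongs to $\mathcal F(\kappa')$ for a constant $\kappa'$.

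Glue an optimal entropic coupling $(X,Y)$ of $(F_0,F^\theta)$ to a $W$-optimal coupling $(Y,Y')$ of $(F^\theta,F^{\theta'})$, with $X$ and $Y'$ conditionally independent given $Y$. By data processing, the entropy term does not increase. Since $E|X-Y|^2\lesssim d$, symmetry gives

$$|\Psi_\varepsilon(F_0,F^\theta)-\Psi_\varepsilon(F_0,F^{\theta'})|\lesssim\sqrt d\,|\theta-\theta'|.\tag{16}$$

**The oracle.** All procedures below are invariant under adding a constant to $q$, so assume $E_{F_0}q=0$. Let $A(\theta)=\log E_{F_0}e^{\theta^\top q}$. Sub-Gaussian concentration gives $0\le A(\theta)\le C|\theta|^2$.

For a unit vector $e$, put $Z=e^\top(q-E_{F^\theta}q)$. By Cauchy–Schwarz,

$$\kappa^{-2}\le(E_{F_0}Z^2)^2\le E_{F^\theta}Z^2\cdot E_{F_0}\big[Z^2e^{A(\theta)-\theta^\top q}\big]\le C\,E_{F^\theta}Z^2.$$

Together with the Poincaré inequality, this gives $cI\preceq\nabla^2A\preceq CI$ on $\{|\theta|\le\kappa\}$.

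The oracle minimizes $A(\theta)-\theta^\top P_{1n}q$ on this ball. Strong convexity yields $|\theta^\circ-\theta_0|\lesssim|P_{1n}q-E_{F_1}q|$, whose expectation is $O(\sqrt{p/n_1})$. With (16), this proves the bound on $\Psi^\circ$.

**Fitting without knowledge of $F_0$.** Split the source sample into three nearly equal parts, and let $P^{(1)}$ be the empirical measure of the first. Following the criterion of Sugiyama et al. (2007), take

$$\widehat\theta\in\arg\min_{|\theta|\le\kappa}\big\{\widehat A(\theta)-\theta^\top P_{1n}q\big\},\qquad\widehat A(\theta)=\log P^{(1)}e^{\theta^\top q}.$$

Strong convexity gives

$$c|\widehat\theta-\theta^\circ|^2\le(A-\widehat A)(\widehat\theta)+(\widehat A-A)(\theta^\circ).$$

For $t\ge1$, the map $z\mapsto\min(e^z,t)$ is $t$-Lipschitz, and $E_{F_0}(e^{\theta^\top q}-t)_+\le C/t$. Symmetrization and contraction therefore give

$$E\sup_{|\theta|\le\kappa}(F_0-P^{(1)})e^{\theta^\top q}\le C\inf_{t\ge1}\big(t\sqrt{p/n_0}+1/t\big)\le C(p/n_0)^{1/4}.$$

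The oracle $\theta^\circ$ is independent of the source sample, so the expected absolute deviation at $\theta^\circ$ is $O(n_0^{-1/2})$. Since $e^A\ge1$, Markov's inequality shows that, with probability at least $1-\delta/4$,

$$|\widehat\theta-\theta^\circ|^2\le C\delta^{-1}(p/n_0)^{1/4}.$$

For $n_0\ge N_d(L)^C$, (16) then gives $|\Psi_\varepsilon(F_0,F^{\widehat\theta})-\Psi^\circ|\le\delta/2$.

**Generating target observations.** Let $n\le N_d(L)^C$ be a sample size sufficient for Theorem 2 at parameters $(\kappa',\delta/4)$, enlarged so that $n\ge C/\delta$. With probability at least $1-\delta/4$, we have $|P^{(1)}q|\le1$. Condition on the first source part and the target sample, on this event.

Accept each observation $x$ in the second part with probability $\min\{1,h(x)/n^2\}$, where

$$h=\exp\{\widehat\theta^\top(q-P^{(1)}q)\}.$$

Because $E_{F_0}h\ge c$ and $E_{F_0}h^2\le C$, the acceptance rate is at least $c/n^2$. The accepted law is within total variation distance $C/n^2$ of $F^{\widehat\theta}$. Thus $n^4$ proposals yield $n$ observations that can be coupled to an independent sample from $F^{\widehat\theta}$, with failure probability at most $C/n\le\delta/4$.

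Run Algorithm 1 on these observations and the third source part. By Theorem 2, it estimates $\Psi_\varepsilon(F_0,F^{\widehat\theta})$ to within $\delta/4$, with failure probability at most $\delta/4$. Adding the errors and the failure probabilities proves the first assertion of Theorem 4. The last assertion follows by applying it at $\delta/2$ and using Markov's inequality for $\Psi^\circ$. □
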